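\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2.2cm,right=2.2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\D}{{\mathop{}\!\mathrm{d}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\numberwithin{equation}{section}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}[defn]{Remark}
\newtheorem{prop}[defn]{Proposition}

\title[An Elementary Proof of the Multi-Marginal C-Convex Duality]{An Elementary Proof of the Multi-Marginal C-Convex Duality for Martingale Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sester \cite{sester} expressed the value of the multi-period martingale optimal transport problem through iterated convex biconjugates, starting from the sub-hedging duality of \cite{bhp}. We give a short direct proof of this formula. It needs no transport duality, minimax theorem or infinite-dimensional separation: the dual functions are read off from a subgradient of a convex function on $\R^k$.
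\end{abstract}

\maketitle

\section{Introduction}

Let $n\geq 2$, let $\mu_1,\dots,\mu_n$ be Borel probability measures on $\R$ with finite first moments,\footnote{Finite first moments are part of the martingale setting of \cite{bhp}, and are implicit in \cite{sester}.} and write $S_i(x):=x_i$ for the coordinates of $x\in\R^n$. We call a probability measure $\Q$ on $\R^n$ a \emph{martingale law} if it has finite first moments and
\begin{equation}\label{eq_mart}
\E_\Q\big[H(S_1,\dots,S_i)(S_{i+1}-S_i)\big]=0\qquad\text{for all } H\in \mathcal{C}_b(\R^i),\ 1\le i<n.
\end{equation}
For a cost function $c$, the \emph{martingale optimal transport (MOT)} problem asks for the value
\begin{equation}\label{eq_primal}
P:=\inf_{\Q\in\M(\mu_1,\dots,\mu_n)}\E_\Q[c],
\end{equation}
where $\M(\mu_1,\dots,\mu_n)$ is the set of martingale laws with marginals $\mu_1,\dots,\mu_n$.

Beiglb\"ock, Henry-Labord\`ere and Penkner \cite[Theorem 1.1]{bhp} identified $P$ with the supremum of the prices of semi-static sub-hedging strategies for $c$. For $n=2$ they derived from this a second dual formula, free of inequality constraints \cite[Proposition 4.4]{bhp}. Sester \cite[Proposition 2.1]{sester} extended the second formula to all $n$, again by reduction to the sub-hedging duality. That duality carries the difficulty of the proof, and it rests in turn on the multi-marginal Kantorovich duality and a minimax theorem.

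The purpose of this paper is to prove Sester's formula without any of these results.

\subsection{Iterated convex biconjugates}

The dual problem is built from the following operation, which is the martingale counterpart of the $c$-transform.

\begin{defn}[Convex biconjugate]\label{def_bi}
For $g:\R\to[-\infty,\infty]$ let
\[
g^{**}(x):=\sup\{h(x)~|~h:\R\to\R\text{ convex},\ h\le g\},\qquad x\in\R,
\]
with $\sup\emptyset=-\infty$.\footnote{Real-valued convex functions on $\R$ are continuous, so this agrees with \cite[Definition 1.1]{sester}.} For $f:\R^n\to[-\infty,\infty]$ put $f_n:=f$ and
\[
f_i(x_1,\dots,x_i):=\big(f_{i+1}(x_1,\dots,x_i,\cdot)\big)^{**}(x_i),\qquad i=n-1,\dots,1.
\]
\end{defn}

The biconjugate is monotone and commutes with the addition of real constants. Hence, for $f,g:\R^n\to[-\infty,\infty]$ and $w:\R\to\R$,
\begin{equation}\label{eq_rules}
f\le g~\Longrightarrow~ f_1\le g_1,\qquad\text{and}\qquad \big(f+w(S_1)\big)_1=f_1+w.
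\end{equation}

\section{Main result}

For a tuple $u=(u_2,\dots,u_n)$ of real-valued functions $u_i\in L^1(\mu_i)$, put $c^u:=c-\sum_{i=2}^n u_i(S_i)$. Its iterated biconjugates $c^u_i$ are the functions called $c_i(u_2,\dots,u_n,\cdot)$ in \cite{sester}. The dual objective is\footnote{To avoid presupposing measurability of $c_1^u$, we read its expectation as the upper integral, i.e., the infimum of $\int v\D\mu_1$ over $v\in L^1(\mu_1)$ with $v\ge c_1^u$ almost everywhere. This is the ordinary integral whenever the latter exists. The choice is immaterial: the proof works verbatim with the lower integral.}
\[
J(u):=\E_{\mu_1}[c^u_1(S_1)]+\sum_{i=2}^n\E_{\mu_i}[u_i(S_i)].
\]
We abbreviate $\ell(x):=1+|x_1|+\dots+|x_n|$.

\begin{prop}[\cite{sester}, Proposition 2.1]\label{prop_dual}
If $c:\R^n\to(-\infty,\infty]$ is lower semi-continuous and $c\ge -K\ell$ for some $K\in\R$, then
\[
\inf_{\Q\in\M(\mu_1,\dots,\mu_n)}\E_\Q[c]=\sup_{\substack{u_i\in L^1(\mu_i),\\ i=2,\dots,n}}J(u).
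\]
\end{prop}

Section~\ref{sec_proof} contains the complete proof.

\begin{rem}~
\begin{itemize}
\item[(a)] The statement in \cite{sester} also assumes that some $\Q'\in\M(\mu_1,\dots,\mu_n)$ has finite cost. We do not need this. If there is no such $\Q'$, both sides equal $+\infty$.
\item[(b)] The proof shows as well that the infimum is attained when it is finite, and that continuous piecewise affine $u_i$ with finitely many kinks suffice in the supremum. The corresponding facts for the sub-hedging duality are in \cite{bhp}.
\end{itemize}
\end{rem}

\subsection{Discussion of the proof and relation to earlier work}

The idea is to work with finitely supported martingale laws and to penalize their error in finitely many marginal constraints. For such laws, iterating the biconjugate is backward induction on a finite tree, so no trading strategy or measurable selection is needed. The penalized value is a finite convex function of $k$ real variables, so it has a subgradient without any feasibility or regularity condition. A single passage to the limit then restores the marginals and the original cost.

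Apart from basic integration theory, including conditional distributions and Jensen's inequality, we use only the following textbook facts.
\begin{itemize}
\item[(F1)] If $V:\R^k\to\R$ is convex, there is $\lambda\in\R^k$ with $V(z)\ge V(0)+\lambda\cdot z$ for all $z$, see \cite[Theorem 23.4]{rockafellar}.
\item[(F2)] A tight sequence of probability measures $\Q_k$ on $\R^n$ has a subsequence converging weakly to a probability measure $\Q$. Along it, $\E_\Q[g]\le\liminf_k\E_{\Q_k}[g]$ for every lower semi-continuous $g\ge0$. These are the Helly--Prokhorov and portmanteau theorems, see \cite{billingsley}.
\end{itemize}

For comparison, the route through \cite{bhp} and \cite{sester} starts from Kellerer's duality theorem \cite{kellerer} and adapts it to functions of linear growth. It then dualizes the martingale constraint by a minimax theorem on the compact set of couplings, passes from continuous to lower semi-continuous costs by (F2), and finally eliminates the trading strategies again. Our proof also ends up using (F2) once, but replaces the duality and minimax theorems by (F1).

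Other proofs of MOT dualities likewise rely on infinite-dimensional convex analysis. They use the Hahn--Banach theorem and the representation of functionals by measures \cite{abps,zaev}, representation theorems for increasing convex functionals \cite{bckt,ckt}, or the Fenchel--Moreau theorem on a space of signed measures \cite{gtt}.

The individual ingredients below have precedents. Step~1 is the Jensen argument of \cite{sester}, arranged so that measurability of $c_i^u$ plays no role. Step~2 reproves the part that we need of a result of Beiglb\"ock and Nutz \cite[Proposition 2.1]{bn}, who trace the ideas to Kemperman and Burkholder. Dualizing the marginals while keeping the martingale constraint is also the first step in \cite{gtt}. Duality theorems have been proved by penalization in \cite{kms}, and by approximation with discrete measures in \cite{ds,ss}. Convergence of problems with finitely many option constraints to the MOT problem is studied in \cite{eglo}. Our contribution is to combine these ideas, through the function $V_k$ in \eqref{eq_V}, into a proof that uses no prior duality theorem.

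\section{Proof of Proposition~\ref{prop_dual}}\label{sec_proof}

Let $P$ be as in \eqref{eq_primal} and let $D:=\sup_u J(u)$. Replacing $c$ by $c+K\ell$ and each $u_i$ by $u_i+K|\cdot|$ adds $K(1+|S_1|)$ to $c^u$. By \eqref{eq_rules}, this shifts $P$ and $D$ by the same finite constant. We may therefore assume that $c\ge0$.

\subsection*{Step 1: The inequality $D\le P$}
Fix $u$, and fix $\Q\in\M(\mu_1,\dots,\mu_n)$ with $\E_\Q[c]<\infty$. Then $c^u$ is $\Q$-integrable. Choose Borel functions $v_i:\R^i\to\R$ with $v_i(S_1,\dots,S_i)=\E_\Q[c^u\,|\,S_1,\dots,S_i]$. We claim that $c^u_i\le v_i$ almost everywhere with respect to the law of $(S_1,\dots,S_i)$.

This is clear for $i=n$. Assume it for $i+1$, and let $\kappa_x$ be the conditional law of $S_{i+1}$ given $(S_1,\dots,S_i)=x$. For almost every $x$, the measure $\kappa_x$ has mean $x_i$, the inequality $c^u_{i+1}(x,\cdot)\le v_{i+1}(x,\cdot)$ holds $\kappa_x$-a.e., and $\int v_{i+1}(x,\cdot)\D\kappa_x=v_i(x)$. For such $x$ and every convex $h:\R\to\R$ below $c^u_{i+1}(x,\cdot)$, Jensen's inequality gives
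\[
h(x_i)\le\int h\D\kappa_x\le v_i(x).
\]
Taking the supremum over $h$ proves the claim. The case $i=1$ yields
\[
J(u)\le\E_\Q[c^u]+\sum_{i=2}^n\E_{\mu_i}[u_i(S_i)]=\E_\Q[c].
\]

\subsection*{Step 2: Finitely supported martingales}
Let $\F_i$ be the set of all finitely supported martingale laws on $\R^i$, with no condition on the marginals. It is convex, since \eqref{eq_mart} is linear in $\Q$. We show that for every $f:\R^n\to\R$ and $a\in\R$,
\begin{equation}\label{eq_tree}
\E_\Q[f]\ge a\ \text{ for all }\Q\in\F_n\qquad\Longrightarrow\qquad f_1\ge a\ \text{ on }\R.
\end{equation}

For $g:\R\to[-\infty,\infty)$, let $\check g(y)$ be the infimum of $\int g\D\nu$ over finitely supported probability measures $\nu$ with mean $y$. Taking $\nu=\delta_y$ shows that $\check g\le g<\infty$, and mixing measures shows that $\check g$ is convex. So $\check g$ is either real-valued or identically $-\infty$. In both cases $\check g\le g^{**}$. This applies to $g=f_{i+1}(x,\cdot)$, because none of the functions $f_n,\dots,f_1$ takes the value $+\infty$.

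Suppose that $f_{i+1}$ has expectation at least $a$ under every law in $\F_{i+1}$, and let $\Q\in\F_i$. Continue each atom $x$ of $\Q$ by an arbitrary finitely supported probability measure $\nu_x$ with mean $x_i$. The resulting law belongs to $\F_{i+1}$, so
\[
a\le\sum_x\Q(\{x\})\int f_{i+1}(x,\cdot)\D\nu_x.
\]
Taking the infimum over each of the finitely many $\nu_x$ and using $\check g\le g^{**}$ gives $a\le\E_\Q[f_i]$. By backward induction this holds for $i=1$, where the choice $\Q=\delta_{x_1}$ proves \eqref{eq_tree}.

\subsection*{Step 3: Dual functions from a subgradient}
Let $\mathcal W$ be the countable set consisting of $y\mapsto|y|$ and the ramps $y\mapsto 1\wedge m(y-q)^+$, with $m\in\N$ and $q$ rational. List the functions
\[
w(S_i)-\int w\D\mu_i,\qquad w\in\mathcal W,\quad i=1,\dots,n,
\]
as $\varphi_1,\varphi_2,\dots$. For $k\ge1$ put $\Phi_k:=(\varphi_1,\dots,\varphi_k)$ and, with $\|\cdot\|$ the Euclidean norm,
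\begin{equation}\label{eq_V}
V_k(z):=\inf_{\Q\in\F_n}\Big\{\E_\Q[c\wedge k]+k\,\big\|\E_\Q[\Phi_k]-z\big\|\Big\},\qquad z\in\R^k.
\end{equation}
The expression in braces is finite, non-negative and jointly convex in $(\Q,z)$. Hence $V_k$ is real-valued and convex. With $\lambda\in\R^k$ given by (F1), we obtain
\[
V_k(0)+\lambda\cdot\E_\Q[\Phi_k]\le V_k\big(\E_\Q[\Phi_k]\big)\le\E_\Q[c\wedge k]\qquad\text{for all }\Q\in\F_n.
\]
Thus \eqref{eq_tree} applies to $f:=(c\wedge k)-\lambda\cdot\Phi_k$ and gives $f_1\ge V_k(0)$.

Grouping terms by coordinate, write $\lambda\cdot\Phi_k=\sum_{i=1}^n u_i(S_i)$, where each $u_i$ is piecewise affine and $\int u_i\D\mu_i=0$. For $u:=(u_2,\dots,u_n)$ we have $c^u\ge f+u_1(S_1)$, so \eqref{eq_rules} gives $c^u_1\ge V_k(0)+u_1$. Integrating with respect to $\mu_1$, we find
\begin{equation}\label{eq_VD}
V_k(0)\le J(u)\le D.
\end{equation}

\subsection*{Step 4: The inequality $P\le D$}
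We may assume that $D<\infty$. By \eqref{eq_VD} there are $\Q_k\in\F_n$ with
\begin{equation}\label{eq_Qk}
\E_{\Q_k}[c\wedge k]+k\,\big\|\E_{\Q_k}[\Phi_k]\big\|\le D+\tfrac1k .
\end{equation}
Since $c\ge0$, it follows that $\E_{\Q_k}[w(S_i)]\to\int w\D\mu_i$ for all $w\in\mathcal W$ and all $i$. The choice $w=|\cdot|$ shows that the first moments are bounded, so $(\Q_k)$ is tight. From now on, let $k$ run through a subsequence along which $\Q_k$ converges weakly, say to $\Q^*$.

The ramps $w$ are bounded and continuous, so they satisfy $\E_{\Q^*}[w(S_i)]=\int w\D\mu_i$. Letting $m\to\infty$ gives $\Q^*(S_i>q)=\mu_i((q,\infty))$ for all rational $q$. Hence $\Q^*$ has marginals $\mu_1,\dots,\mu_n$, and consequently $\E_{\Q_k}[\ell]\to\E_{\Q^*}[\ell]<\infty$.

Next, let $G:=H(S_1,\dots,S_i)(S_{i+1}-S_i)$ with $H$ continuous and $|H|\le1$. The functions $\ell\pm G$ are continuous and non-negative, and $\E_{\Q_k}[G]=0$. By (F2),
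\[
\E_{\Q^*}[\ell\pm G]\le\liminf_k\E_{\Q_k}[\ell\pm G]=\E_{\Q^*}[\ell].
\]
So $\E_{\Q^*}[G]=0$, which shows that $\Q^*\in\M(\mu_1,\dots,\mu_n)$.

Finally, for each $r\in\N$, (F2) and \eqref{eq_Qk} give
\[
\E_{\Q^*}[c\wedge r]\le\liminf_k\E_{\Q_k}[c\wedge r]\le\liminf_k\E_{\Q_k}[c\wedge k]\le D.
\]
By monotone convergence, $P\le\E_{\Q^*}[c]\le D$. Together with Step~1, this proves $P=D$. \qed

\begin{thebibliography}{99}

\bibitem{abps}
B.~Acciaio, M.~Beiglb\"ock, F.~Penkner, and W.~Schachermayer.
A model-free version of the fundamental theorem of asset pricing and the super-replication theorem.
\emph{Mathematical Finance}, 26(2):233--251, 2016.

\bibitem{bckt}
D.~Bartl, P.~Cheridito, M.~Kupper, and L.~Tangpi.
Duality for increasing convex functionals with countably many marginal constraints.
arXiv:1509.08988.

\bibitem{bhp}
M.~Beiglb\"ock, P.~Henry-Labord\`ere, and F.~Penkner.
Model-independent bounds for option prices---a mass transport approach.
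\emph{Finance and Stochastics}, 17(3):477--501, 2013.

\bibitem{bn}
M.~Beiglb\"ock and M.~Nutz.
Martingale inequalities and deterministic counterparts.
\emph{Electronic Journal of Probability}, 19, 2014. arXiv:1401.4698.

\bibitem{billingsley}
P.~Billingsley.
\emph{Convergence of Probability Measures}.
Wiley, second edition, 1999.

\bibitem{ckt}
P.~Cheridito, M.~Kupper, and L.~Tangpi.
Duality formulas for robust pricing and hedging in discrete time.
arXiv:1602.06177.

\bibitem{ds}
Y.~Dolinsky and H.~M. Soner.
Robust hedging with proportional transaction costs.
\emph{Finance and Stochastics}, 18(2):327--347, 2014.

\bibitem{eglo}
S.~Eckstein, G.~Guo, T.~Lim, and J.~Ob{\l}\'oj.
Robust pricing and hedging of options on multiple assets and its numerics.
\emph{SIAM Journal on Financial Mathematics}, 12(1):158--188, 2021.

\bibitem{gtt}
G.~Guo, X.~Tan, and N.~Touzi.
Tightness and duality of martingale transport on the Skorokhod space.
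arXiv:1507.01125.

\bibitem{kellerer}
H.~G. Kellerer.
Duality theorems for marginal problems.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 67:399--432, 1984.

\bibitem{kms}
J.~Korman, R.~J. McCann, and C.~Seis.
A penalization approach to linear programming duality with application to capacity constrained transport.
arXiv:1309.3022.

\bibitem{rockafellar}
R.~T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem{ss}
G.~Savar\'e and G.~E. Sodini.
A simple relaxation approach to duality for optimal transport problems in completely regular spaces.
\emph{Journal of Convex Analysis}, 29(1):1--12, 2022.

\bibitem{sester}
J.~Sester.
A multi-marginal c-convex duality theorem for martingale optimal transport.
arXiv:2305.03344, 2023.

\bibitem{zaev}
D.~A. Zaev.
On the Monge--Kantorovich problem with additional linear constraints.
\emph{Mathematical Notes}, 98:725--741, 2015.

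\end{thebibliography}

\end{document}
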